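# The exact bias of optimal pair matching under truncation by death, with four or more covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes in a randomized trial are truncated by death, the Survivor Average Causal Effect (SACE) can be estimated by pairing each untreated survivor with a distinct treated survivor. Under monotonicity and equal allocation, there are no treated survivors to spare at covariate values where treatment saves nobody. We determine the resulting error of optimal matching on a fixed quadratic distance. We assume partial principal ignorability and a smooth model with $d\ge4$ continuous covariates on a compact convex set, in which the protected stratum is absent exactly on a smooth interior region. The error of the crude estimator, divided by $(\log n)/\sqrt n$ when $d=4$ and by $(\log n/n)^{2/d}$ when $d\ge5$, converges in probability to a constant determined by a least superharmonic majorant. This constant is generally nonzero, and it is zero when the region is empty. In particular, four covariates suffice for $\sqrt n$-consistency to fail, even after linear regression adjustment.

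## 1. Introduction

Randomization makes the arms of a trial comparable, but it does not make their survivors comparable. When the outcome is defined only for survivors, a common target is therefore the SACE, the mean effect among those who would survive in either arm (Frangakis and Rubin, 2002). Zehavi and Nevo (2021) proposed estimating it by matching untreated survivors to treated survivors so as to minimize the total distance. They considered crude differences, regression adjustment and the Wilcoxon signed-rank test. In their simulations, regression after matching without replacement was among the more robust options.

The theory of matching without replacement is organised around the probability that a unit with given covariates belongs to the group being matched. Where this probability exceeds one half, matching is generally inconsistent (Sävje, 2022). When it stays bounded below one half, Guo and Rothenhäusler (2023) proved the validity of paired tests with one covariate. For a quadratic distance, Jin (2026) extended this to three covariates. Jin also bounded the bias by a multiple of $n^{-2/d}(\log n)^{1+2/d}$, and gave examples with bias of order $n^{-2/d}$ for $d\ge4$. That order is familiar from matching with replacement (Abadie and Imbens, 2006).

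Truncation by death leads to the boundary between these regimes. Under monotonicity and equal allocation, a survivor is untreated with conditional probability at most one half. The probability equals one half wherever treatment has no effect on survival, for example among patients at no risk from the condition that the treatment prevents.

This paper finds the first-order error in that case for $d\ge4$. First, we obtain its exact rate and constant, which give both a lower and an upper bound for this estimator. Second, we show that the error is of smaller order if treatment protects some units at every covariate value. Third, we give an example in which linear adjustment leaves the leading error unchanged, and the signed-rank test rejects a true sharp null with probability tending to one.

The proofs use the marginal prices of the assignment problem (Leonard, 1983). Approximating such prices by a Poisson equation is an idea of Caracciolo et al. (2014) and Ambrosio et al. (2019). González-Sanz et al. (2026) obtained rates for semidiscrete transport potentials that are sharp up to logarithms. Jin (2026) applied integration by parts to the matching objective, and Mordant (2026) used a change of variables to dual potentials for independent costs. The additional ingredient here is that the residuals from integrating the prices by parts form a multiplicative system in the sense of Azuma (1967). We also borrow the capacity scaling of Cioranescu and Murat (1997) and the truncated second moment method, as in Berestycki (2017).

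Section 2 gives the setting, Section 3 the results, and Section 4 the example. Section 5 discusses scope. The Appendix contains the proofs of the propositions.

## 2. Preliminaries

We observe $n$ independent and identically distributed units, with covariates $X\in\mathbb R^d$, treatment $A$, survival status $S$, and an outcome $Y$ defined when $S=1$. Potential values are $S(a)$ and $Y(a)$, and we assume no interference and no hidden versions of treatment. Let $f_X$ be the covariate density, and write
$$p_a(x)=\Pr\{S(a)=1\mid X=x\},\qquad \mu_a(x)=E(Y\mid A=a,S=1,X=x).$$

**Assumption 1** (Equal randomization). $\Pr(A=1)=1/2$, and $A$ is independent of the covariates and potential values.

**Assumption 2** (Monotonicity and partial principal ignorability). $S(0)\le S(1)$, and $Y(1)$ is independent of $S(0)$ given $S(1)=1$ and $X$.

The covariates of untreated and treated survivors have unnormalized densities $f=f_Xp_0/2$ and $g=f_Xp_1/2$. The principal score of the protected stratum is $\pi_{pro}=p_1-p_0$. By Propositions 1 and 2 of Zehavi and Nevo (2021),
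$$\mathrm{SACE}=\int(\mu_1-\mu_0)f\Big/\int f .$$

**Assumption 3** (Regularity). The dimension $d\ge4$ is fixed. The support $\Omega$ of $X$ is compact and convex, with nonempty interior. The functions $f_X,p_0,p_1,\mu_1$ have $C^\infty$ extensions to a neighbourhood of $\Omega$, and $f>0$ on $\Omega$. The moments $E(Y^2\mid A,S=1,X)$ are bounded.

**Assumption 4** (Unprotected region). The set $\{x\in\Omega:\pi_{pro}(x)=0\}$ lies in the interior of $\Omega$. It is the closure of an open, possibly empty, set $O$ with smooth boundary.

We match on a squared Mahalanobis distance with a fixed positive definite matrix. We use coordinates in which this matrix is the identity, and put $c(x,y)=|x-y|^2/2$. Let $X_1,\dots,X_N$ and $X'_1,\dots,X'_M$ be the covariates of the untreated and treated survivors, with outcomes $Y_i$ and $Y'_j$. With probability tending to one, $M>N$. The injection $m$ minimizing $\sum_i c(X_i,X'_{m(i)})$ is then almost surely unique. The crude estimator is
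$$\widehat{\mathrm{SACE}}=N^{-1}\sum_{i=1}^N(Y'_{m(i)}-Y_i).$$

## 3. The error of the matching estimator

Define
$$r_n=\begin{cases}(\log n)/\sqrt n,&d=4,\\ (\log n/n)^{2/d},&d\ge5.\end{cases}$$
The *price* of a treated survivor is the increase in the optimal total cost when that survivor is deleted.

**Proposition 1.** *Under Assumptions 1–4, there is a constant $C_0$ such that, with probability tending to one, every price and every within-pair cost is at most $C_0r_n$.*

The proof is in Section A.3. For $d\ge5$, the constant in our main result is expressed through a continuum version of the prices.

**Definition.** A *price system* on a closed convex set $\mathcal X$ consists of locally finite measures $\alpha,\beta$ on $\mathcal X$, a measure $\gamma$ on $\mathcal X^2$, and bounded continuous functions $0\le\Psi\le\Phi$, such that:

1. $|x|^2/2-\Psi(x)$ and $|y|^2/2+\Phi(y)$ are convex.
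2. $\Psi(x)-\Phi(y)\le c(x,y)$, with equality $\gamma$-almost everywhere.
3. The first marginal of $\gamma$ is $\alpha$. The second is at most $\beta$, and agrees with $\beta$ on $\{\Phi>0\}$.

Here $\alpha$ and $\beta$ represent the untreated and treated survivors, and $\gamma$ the matching. Put $\operatorname{Ent}(\alpha)=\int(a\log a-a+1)\,dx$ if $\alpha$ has density $a$, and $\operatorname{Ent}(\alpha)=\infty$ otherwise. For $d\ge5$, let
$$c_d=\inf\{\operatorname{Ent}(\alpha)+\operatorname{Ent}(\beta)\},$$
over price systems on $\mathbb R^d$ with $\Phi(0)=0$ and $\Phi\to1$ at infinity. This number depends only on $d$, and Section A.2 shows that $0<c_d<\infty$. Set
$$\theta(x)=\frac{1}{4\pi\sqrt{f(x)}}\quad(d=4),\qquad \theta(x)=\Big\{\frac{2}{d\,c_d\,f(x)}\Big\}^{2/d}\quad(d\ge5).$$

Let $Lh=f^{-1}\operatorname{div}(f\nabla h)$. Unless stated otherwise, *superharmonic* means lower semicontinuous with $Lh\le0$ in the usual weak sense. Let $V$ be the least superharmonic function on $O$ with $V\ge\theta$. If $f$ is constant on $O$, then $V=\theta$.

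**Proposition 2.** *Under Assumptions 1–4,*
$$\frac{\widehat{\mathrm{SACE}}-\mathrm{SACE}}{r_n}\ \xrightarrow{\ P\ }\ \frac{\int_O V\operatorname{div}(f\nabla\mu_1)\,dx}{\int_\Omega f\,dx}.\tag{1}$$

The proof is in Section A.4. Since $V>0$, the limit is nonzero whenever $\operatorname{div}(f\nabla\mu_1)$ has one sign on $O$ and does not vanish identically there. In that case $r_n$ is the exact order of the error. Any interval centred at the estimator with length $O_P(n^{-1/2})$ then has coverage tending to zero. If $O$ is empty, the error is $o_P(r_n)$. The limit depends on the protected stratum only through the region where it is absent.

The mechanism can be described informally. A chance excess of treated survivors leaves some of them unmatched, unless the surrounding prices are high enough to draw partners towards them. Within $O$, each unmatched unit must be replaced from outside. Prices therefore rise throughout $O$ until the remaining excesses have negligible Newtonian capacity. This happens at the level $r_n\theta$, and the rise pushes matches outwards across $\partial O$.

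## 4. Illustrative example

Let $X$ be uniform on $[0,1]^4$, with Euclidean matching and $p_0=1/2$. Let $\pi_{pro}$ be smooth and vanish exactly on a closed interior ball $\bar O$. Whenever they are defined, let $Y(0)$ and $Y(1)$ equal $|X|^2+\epsilon$, where $\epsilon$ is an independent standard normal variable. The sharp null holds among the always-survivors. Here $f=1/4$ and $V=1/(2\pi)$, so
$$\frac{\sqrt n}{\log n}\,\widehat{\mathrm{SACE}}\ \xrightarrow{\ P\ }\ \frac{4|O|}{\pi}.$$

Linear adjustment on these pairs subtracts $\hat b^{\,T}N^{-1}\sum_i(X'_{m(i)}-X_i)$, for some $\hat b=O_P(1)$. Applying (1) with each coordinate as the outcome shows that this correction is $o_P(r_n)$. The adjusted estimator therefore has the same limit.

The signed-rank statistic counts the pairs $i\le j$ whose two outcome differences have a positive sum. Put $e_i=|X'_{m(i)}|^2-|X_i|^2$. Proposition 1 gives $\max_i|e_i|=O_P(r_n^{1/2})$. Given the survivors' covariates, a pair $i<j$ is counted with probability
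$$\tfrac12+\frac{e_i+e_j}{2\sqrt{2\pi}}+O(\max_k|e_k|^3).$$
The counted proportion has conditional variance $O(1/N)$, so it exceeds $1/2$ by an amount of exact order $r_n$. The critical value is within $O(N^{-1/2})$ of $1/2$. Hence the two-sided test rejects with probability tending to one.

## 5. Discussion

The proofs use the design only through $f$ and $g$. If $\Pr(A=1)=e$, these become $(1-e)f_Xp_0$ and $ef_Xp_1$. Under monotonicity, any fixed $e>1/2$ gives $g>f$ everywhere and reduces the error to $o_P(r_n)$. We do not claim that this makes the bias negligible for inference.

The lower bound concerns optimal pair matching, and does not apply to every estimator of the SACE. We have not treated calipers, greedy matching, a distance matrix estimated from the survivors, or $d\le3$. The constant $c_d$ is characterized variationally, without a closed form. Finally, $r_n$ exceeds $n^{-2/d}$ only by a logarithmic factor, so (1) need not be an accurate approximation at ordinary sample sizes.

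# Appendix A. Additional theory and proofs

Section A.1 introduces the prices, and Section A.2 gives four auxiliary lemmas. Sections A.3 and A.4 prove the propositions.

Write $r=r_n$, $\ell=\sqrt r$, $\mu=\mu_1$, $s=g/f-1$ and $D_i=X'_{m(i)}-X_i$. The symbol $\sum_*$ denotes summation over the covariates of all survivors, and "whp" means with probability tending to one. Constants $c,C$ may change between occurrences. The Newtonian kernel is $\Gamma$, with $-\Delta\Gamma=\delta_0$. In dimension four, $\Gamma(x)=(4\pi^2|x|^2)^{-1}$.

## A.1. Prices and a reduction

Let $\mathcal C$ be the optimal total cost. Define
$$u_j=\mathcal C(\text{without }X'_j)-\mathcal C,\qquad v_i=\mathcal C-\mathcal C(\text{without }X_i).$$
On $\{1,\dots,M\}$, draw an edge from $j=m(i)$ to each $l\ne j$, with length $c(X_i,X'_l)-c(X_i,X'_j)$. Any other matching differs from $m$ by disjoint cycles and by paths ending at unmatched vertices. By optimality, all of these have nonnegative length.

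The same decomposition after a deletion gives two formulas:

- $u_j$ is the shortest length of a path from $j$ to an unmatched vertex.
- $v_i=c(X_i,X'_{m(i)})+u^-_{m(i)}$, where $-u^-_j$ is the shortest length of a path ending at $j$.

Paths without edges are allowed. These formulas hold for any cost function and any optimal $m$.

Each of $w=u$ and $w=u^-$ is nonnegative, vanishes at unmatched vertices, and satisfies $w_j\le\operatorname{length}(j\to l)+w_l$. Summing this inequality for $u$ along a path gives $u^-\le u$. On $\Omega$, put
$$\Psi(x)=\min_j\{c(x,X'_j)+u_j\},\qquad \Phi(y)=\max_{x\in\Omega}\{\Psi(x)-c(x,y)\},\qquad K=\max\Psi=\max\Phi .$$
Define $\Psi^-,\Phi^-$ in the same way from $u^-$, and set $K=\infty$ if $M\le N$. Then
$$|D_i|^2/2\le v_i=\Psi^-(X_i)\le\Phi(X_i),\qquad \Phi^-(X'_j)\le u_j=\Phi(X'_j).\tag{A1}$$
Both pairs of functions form price systems with the counting measures and the matching. The defining extrema are attained within distance $\sqrt{2K}$, so all four functions are $\sqrt{2K}$-Lipschitz.

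*Rescaling at $(z,t)$* means mapping $x$ to $(x-z)/t$, dividing prices by $t^2$, and giving each point mass $1/\{nf(z)t^d\}$. Suppose $K\le Ct^2$ and the rescaled masses are locally bounded along a sequence. A subsequence then converges, locally uniformly for the functions and vaguely for the measures. The limit is a price system: displacements are bounded, so marginals converge, and unmatched mass remains on $\{\Phi=0\}$. We refer to this as *compactness*.

Let $T=\sum_i\{\mu(X'_{m(i)})-\mu(X_i)\}$. No outcome is used twice, and the $X_i$ have density proportional to $f$. Hence
$$\widehat{\mathrm{SACE}}-\mathrm{SACE}=T/N+O_P(n^{-1/2}),\qquad N/n\xrightarrow{P}\textstyle\int f.\tag{A2}$$
By the path formulas, deleting one survivor changes $T$ by at most $2\sup|\mu|$. Replacing $n$ by a Poisson sample size of mean $n$ therefore changes $T$ by $O_P(\sqrt n)=o_P(nr)$.

Sections A.2 and A.3 apply to both sampling schemes. Section A.4 uses the Poisson scheme, in which the two arms are independent Poisson processes with intensities $nf$ and $ng$.

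Since $n\ell^d\ge\log n$, Bernstein's inequality gives the following *count bound* with probability $1-O(n^{-2})$: every ball of radius $t\ge\ell$ contains at most $Cnt^d$ survivors.

## A.2. Auxiliary lemmas

For a smooth vector field $\omega$ compactly supported in the interior of $\Omega$, define
$$\mathcal R=\sum_i\omega(X_i)\cdot D_i-\sum_i\frac{\operatorname{div}(f\omega)}{f}(X_i)\,v_i,$$
$$\mathcal R'=\sum_i\omega(X'_{m(i)})\cdot D_i-\sum_j\frac{\operatorname{div}(g\omega)}{g}(X'_j)\,u_j .$$
The first lemma shows that these sums concentrate as if their terms were independent.

**Lemma 1.** *Let $0<\kappa\le1$ and $H=C(\sqrt\kappa\,|\omega|+\kappa|\nabla\omega|)$, with $C$ large enough in terms of $f,g$. For $t,q>0$ and $0<\lambda\le1/(2\sup H)$,*
$$\Pr\Big(|\mathcal R|>t,\ K\le\kappa,\ \textstyle\sum_*H^2\le q\Big)\le2e^{\lambda^2q-\lambda t}.$$
*The same bound holds for $\mathcal R'$.*

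*Proof.* Condition on $M>N$ and on their values. Let $\tilde u,\tilde v$ be the prices for the cost $\min(c,2\kappa)$. They are Lipschitz functions of the configuration, with values in $[0,2\kappa]$. Each is $2\sqrt\kappa$-Lipschitz in its own unit's covariates.

On $\{K\le\kappa\}$ they equal $u,v$. Indeed, every edge altered by the truncation still satisfies $\operatorname{length}(j\to l)+u_l-u_j\ge\kappa$. Thus $m$ remains optimal, and such an edge improves neither shortest-path problem.

Put
$$Z_i=-f(X_i)^{-1}\operatorname{div}_{X_i}\{f(X_i)\omega(X_i)\tilde v_i\}.$$
Then $|Z_i|\le H(X_i)$. Gradients of Lipschitz functions agree almost everywhere on the set where the functions agree, and $\nabla_{X_i}v_i=-D_i$. So $\mathcal R=\sum_iZ_i$ almost surely on $\{K\le\kappa\}$. We claim that
$$E\prod_{i\in\mathcal I}Z_i=0\quad\text{for every nonempty index set }\mathcal I.\tag{A3}$$

Choose an optimal matching for the truncated cost. There are no negative cycles, so the shortest paths ending at the vertices can be chosen to form a forest. Partition the configuration space according to the matching and the forest. On each part, the formula for $\tilde v_i$ involves $X_k$, for $k\ne i$, only if $m(k)$ is an ancestor of $m(i)$. Hence, almost everywhere, the array $(\nabla_{X_k}\tilde v_i)_{i,k}$ is triangular after ordering the indices by depth.

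Multiply the product in (A3) by $\prod_{i\in\mathcal I}f(X_i)$ and expand the divergences. Up to sign, each term is $\prod_{i\in\mathcal I}\partial F_i/\partial t_i$. Here $t_i$ is one coordinate of $X_i$, and $F_i$ is the corresponding component of $f(X_i)\omega(X_i)\tilde v_i$. By triangularity, the term equals $\det(\partial F_i/\partial t_k)$.

With all other coordinates fixed, $(t_i)_{i\in\mathcal I}$ ranges over a box. The function $F_i$ vanishes near both faces perpendicular to the $i$th axis. By Stokes' theorem the determinant integrates to zero; mollification extends this from smooth to Lipschitz $F_i$. This proves (A3).

It follows that $E\prod_i(1\pm\lambda Z_i)=1$. The inequality $1+z\ge e^{z-z^2}$ for $|z|\le1/2$ and Markov's inequality give the bound.

For $\mathcal R'$, use $g$, $\tilde u_j$ and the forest of shortest paths to unmatched vertices. Here $\nabla_{X'_j}u_j=-D_i$ if $j=m(i)$, and the gradient is zero if $j$ is unmatched. ∎

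**Lemma 2.** *Consider a price system on $\mathcal X$, where $\mathcal X$ has nonempty interior.*

*(a) If $\alpha$ is Lebesgue measure on $\mathcal X$ and $\beta=(1+\sigma)\alpha$ with $\sigma>0$, then $\Phi=0$.*

*(b) Let $\mathcal X=\mathbb R^d$ and $I=\operatorname{Ent}(\alpha)+\operatorname{Ent}(\beta)$. Suppose that $I=0$, or that $d\ge5$ and $I<\infty$. There are a constant $p$, called the level, and a function $0\le F\le d$ with $\int F^2\le CI$, such that*
$$p-\Gamma*F\le\Psi\le\Phi\le p+\Gamma*F.$$
*In particular, $\Psi$ and $\Phi$ tend to $p$ at infinity.*

*(c) In (b), let $d\ge5$ and $\Phi(0)=0$. Obtain $\beta'$ by adding to $\beta$ a positive multiple of Lebesgue measure on the unit ball. Any price system with measures $\alpha,\beta'$, in which all of $\beta'$ is matched, has level at least $p$.*

*Proof.* (a) Suppose $\Phi$ is positive at some point, taken as the origin. Choose $a>0$ with $(1+a)^d<1+\sigma$. The set
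$$E=\{y\in\mathcal X:\Phi(y)>\Phi(0)/2+a|y|^2/2\}$$
has finite positive volume. For $\gamma$-almost every $(x,y)$ with $y\in E$, the point $y^*=x/(1+a)$ satisfies
$$\Phi(y^*)+c(x,y^*)\ge\Psi(x)>\frac{\Phi(0)}2+\frac a2|y|^2+c(x,y)\ge\frac{\Phi(0)}2+\frac a2|y^*|^2+c(x,y^*).$$
So $x\in(1+a)E$. This gives $(1+\sigma)|E|\le(1+a)^d|E|$, a contradiction.

(b) Let $\psi=|x|^2/2-\Psi$, and let $J$ be the determinant of its almost-everywhere Hessian. We use three standard facts about convex functions (see McCann, 1997, Section 4):

- $J$ is the density of the absolutely continuous part of the measure $E\mapsto|\partial\psi(E)|$.
- Subdifferential images of disjoint sets overlap in a null set.
- The singular part of $\Delta\psi$ is nonnegative.

By the arithmetic–geometric mean inequality, $\Delta\Psi\le d(1-J)_+$ in the sense of distributions.

Take $t=2^{-k}$ with $k\ge1$. Let $E\subset\{t<1-J\le2t\}$ be compact and avoid a null set carrying the singular part of $|\partial\psi(\cdot)|$. Then $E'=\partial\psi(E)$ satisfies $|E'|\le(1-t)|E|$ and $\beta(E')\ge\alpha(E)$.

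Apply $a\log a-a+1\ge\lambda a-(e^\lambda-1)$ to $\alpha$ on $E$ with $e^\lambda=\sqrt{1-t}$, and to $\beta$ on $E'$ with the opposite $\lambda$. The two entropy contributions total at least
$$(1-\sqrt{1-t})^2|E|\ge t^2|E|/4.$$
Summing over $k$ gives $\int(1-J)_+^2\le16I$.

Now let $J'$ be the Hessian determinant of $|y|^2/2+\Phi$. On $\{\Phi>0\}$ the same argument applies with $\alpha,\beta$ exchanged. On $\{\Phi=0\}$, where $\Phi$ is minimal, $J'\ge1$ almost everywhere. Thus $F=d\max\{(1-J)_+,(1-J')_+\}$ satisfies $\Delta\Psi\le F$, $\Delta\Phi\ge-F$ and $\int F^2\le CI$.

If $I=0$, then $F=0$. If $d\ge5$, splitting the convolution at radius $t$ gives
$$\Gamma*F\le C\big(t^2+\sqrt I\,t^{2-d/2}\big).$$
So $\Gamma*F\le CI^{2/d}$. Also $\Gamma*F\to0$ at infinity, because the local $L^2$ norms of $F$ do.

With respect to $\Delta$, the bounded function $\Psi+\Gamma*F$ is superharmonic. Its averages over $B(0,t)$ therefore tend to its infimum $p$. Likewise, the averages of $\Phi-\Gamma*F$ tend to its supremum $\bar p$. Matched points are a bounded distance apart and satisfy $\Phi(y)\le\Psi(x)$, so
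$$\int_{B(0,t)}\Phi\,d\beta\le\int_{B(0,t+C)}\Psi\,d\alpha.$$
Since $a\log a-a+1\ge(\sqrt a-1)^2$, the density $a$ of either measure satisfies
$$\int_B|a-1|\le I+2\sqrt{I|B|}\tag{A4}$$
on every ball $B$. Dividing by the volume and letting $t\to\infty$ gives $\bar p\le p$, which proves (b).

(c) The second system, denoted by primes, also has finite entropy. Suppose $0<t<p-p'$. The sets $E_0=\{\Psi<\Psi'+t\}$ and $E_1=\{\Phi<\Phi'+t\}$ are bounded and open, and $0\in E_1$. By condition 2 of the definition, $\gamma$ sends $E_0$ into $E_1$, and the $\gamma'$-partners of $E_1$ lie in $E_0$. Hence $\beta'(E_1)\le\alpha(E_0)\le\beta(E_1)$, a contradiction. ∎

We record three consequences for $d\ge5$.

First, $c_d>0$ because $\Gamma*F\le CI^{2/d}$. To see that $c_d<\infty$, take $\Phi=\varepsilon(1-\zeta)$, with $\zeta$ a smooth bump satisfying $0\le\zeta\le\zeta(0)=1$ and $\varepsilon$ small. Let $\beta$ be Lebesgue measure, match $y$ to $y+\nabla\Phi(y)$, and put $\Psi(x)=\min_y\{\Phi(y)+c(x,y)\}$. This system has finite entropy and can be dilated to level one.

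Second, by translation and dilation,
$$I\ge c_d\,p^{d/2}\quad\text{whenever }\Phi\text{ has a zero}.\tag{A5}$$

Third, let $k\le C\Lambda^{-d}$ be a probability density supported on a ball of radius $C\Lambda$, with $\Lambda\ge1$. Then $\|\Gamma*k\|_2\le C\Lambda^{2-d/2}$. Together with (A4), this shows that
$$\text{the integrals of }k\Psi\text{ and }k\Phi\text{ against }\alpha\text{ or }\beta\text{ equal }p+O(\Lambda^{-1/2}),\tag{A6}$$
uniformly over bounded $I$ and $\sup\Phi$.

**Lemma 3.** *We have $K\to0$ in probability. Moreover, given $\varepsilon>0$ and $\Lambda\ge1$, there are $c,C,\kappa_0>0$ such that for $\kappa\le\kappa_0$ and $z\in\Omega$,*
$$\Pr\Big(K\le\kappa,\ \operatorname*{osc}_{B(z,\Lambda\sqrt\kappa)}\Phi>\varepsilon\kappa\Big)\le Ce^{-cn\kappa^{d/2}}.$$
*If $s(z)\ge\varepsilon$, the oscillation may be replaced by the supremum.*

*Proof.* Give each point mass $1/n$. By the law of large numbers and compactness, any limit is a price system on $\Omega$ with densities $f,g$, in which $\Phi$ has a zero. For this system,
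$$0\le\int c\,d\gamma=\int\Psi f-\int\Phi g\le\int(\Psi-\Phi)f\le0.$$
So $\Psi=\Phi$ and $|\Phi(x)-\Phi(y)|\le c(x,y)$. Hence $\Phi$ is constant, and therefore zero. This proves the first claim.

For the second, consider the grid cubes of side $\eta\sqrt\kappa$ that meet $B(z,\sqrt\kappa/\eta)$. Except with probability $C_\eta e^{-c_\eta n\kappa^{d/2}}$, each arm's count in each cube is within $\eta n(\eta\sqrt\kappa)^d$ of its mean.

For small enough $\eta$ and $\kappa_0$, these bounds and $K\le\kappa$ force the oscillation, or the supremum, to be at most $\varepsilon\kappa$. Otherwise, rescale counterexamples at $(z,\sqrt\kappa)$ and let $\eta,\kappa\to0$ and $z\to z_*$. In the limit, $\alpha$ is Lebesgue measure on a convex set with nonempty interior, and $\beta=\{1+s(z_*)\}\alpha$. If $s(z_*)>0$, Lemma 2(a) gives $\Phi=0$. If $s(z_*)=0$, then $z_*$ is interior and $\mathcal X=\mathbb R^d$, so $\Phi$ is constant by Lemma 2(b). Either case is a contradiction. ∎

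We next represent locally averaged prices by a linear equation. Extend $f$ smoothly and positively to a large ball containing $\Omega$ in its interior. Let $G$ be the Dirichlet Green function of $-\operatorname{div}(f\nabla\,\cdot)$ on that ball. We use the following classical properties on $\Omega^2$ (Miranda, 1970; Grüter and Widman, 1982):

- $G$ is symmetric and comparable to $|x-y|^{2-d}$.
- $|\nabla^jG|\le C_j|x-y|^{2-d-j}$.
- At the diagonal, $G$ and its first derivatives are asymptotic to $\Gamma(x-y)$ and its first derivatives, divided by $f(x)$.

Fix a smooth concave function $\Theta$ with $\Theta(t)=t$ on $[0,1]$ and $\Theta$ constant on $[2,\infty)$. For small $\rho$, set
$$G_\rho=\rho^{2-d}\Theta(\rho^{d-2}G),\qquad k(x,y)=-L_yG_\rho=-\rho^{d-2}\Theta''(\rho^{d-2}G)\,|\nabla_yG|^2 .$$
Then $|\nabla^jG_\rho|\le C_j(\rho+|x-y|)^{2-d-j}$ and $0\le k\le C\rho^{-d}$. For a fixed $C_1$, we have $G_\rho=G$ and $k=0$ when $|x-y|\ge C_1\rho$. The divergence theorem gives $\int k(x,y)f(y)\,dy=1$. Also $k(x,y)=\{1+o(1)\}k(y,x)$ as $\rho\to0$.

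Let $O_\delta$ be the open $\delta$-neighbourhood of $O$, with $\delta$ small, and put $U=O_\delta$. Take a smooth $0\le\chi\le1$ that equals one on $O_{2\delta}$ and is supported in $O_{3\delta}$. With $h_x=\chi\,G_\rho(x,\cdot)$, define
$$P(x)=\frac1{2n}\Big\{\sum_ik(x,X_i)v_i+\sum_jk(x,X'_j)u_j\Big\},$$
$$Q(x)=\frac1n\sum_{j\text{ unmatched}}h_x(X'_j)-\int h_x(g-f),$$
$$W(x)=\frac1n\Big\{\sum_ih_x(X_i)-\sum_jh_x(X'_j)\Big\}+\int h_x(g-f).$$
Thus $P\ge0$ is a local average of prices, and $W$ is centred sampling noise.

Let $U_0$ be the set of points of $\bar U$ within $C_1\rho$ of an unmatched survivor. By the symmetry of $G_\rho$, the smooth function $Q$ is subharmonic on $U\setminus U_0$. At points of $O$ farther than $C_1\rho$ from $\partial O$,
$$-LQ(x)=n^{-1}\sum_{j\text{ unmatched}}k(X'_j,x)\ge0.\tag{A7}$$

**Lemma 4.** *For sufficiently large $\Lambda$ and small $\delta$, there is $\kappa_0>0$ with the following property. Fix $\kappa\in[r,\kappa_0]$ and $\rho=\Lambda\sqrt\kappa$. With probability $1-O(n^{-2})$, we have $\sup_{\bar U}|W|\le C\Lambda^{2-d/2}r$, and $K\le\kappa$ implies*
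$$\sup_{\bar U}|P-Q-W|\le C(\Lambda^{-1}+\delta)\kappa+\frac{C_\delta}n\textstyle\sum_*\Phi\,1_{\Omega\setminus U}.$$
*The constant $C$ does not depend on $\Lambda$ or $\delta$.*

*Proof.* Under the count bound and $K\le1$, all three functions are $n^3$-Lipschitz for large $n$; for $W$ the count bound suffices. So it is enough to consider a net of mesh $n^{-10}$.

We have $|h_x|\le C\rho^{2-d}$. Also $\int h_x^2\le C\log n$ if $d=4$, and $\int h_x^2\le C\rho^{4-d}$ if $d\ge5$. Bernstein's inequality gives the bound on $W$.

By definition and the trapezoid rule,
$$-n(Q+W)(x)=\sum_i\{h_x(X'_{m(i)})-h_x(X_i)\}=\frac12\sum_i\{\nabla h_x(X_i)+\nabla h_x(X'_{m(i)})\}\cdot D_i+\text{remainder}.$$
Since $|D_i|\le\sqrt{2\kappa}\le\rho$, the remainder is bounded, for small $\kappa_0$, by
$$C\kappa^{3/2}\sum_i\{(\rho+|x-X_i|)^{-1-d}+C_\delta\}\le Cn\kappa/\Lambda.$$

Apply Lemma 1 with $\omega=\nabla h_x$. Here $\sup H\le C\sqrt\kappa\,\rho^{1-d}$, and the count bound allows $q=Cn\kappa\rho^{2-d}$. Take $t=n\kappa/\Lambda$ and $\lambda=t/(2q)$, which is admissible for large $\Lambda$. The failure probability is at most $2\exp(-c\Lambda^{d-4}n\kappa^{d/2})$. The exponent is at least $c(\log n)^2$ if $d=4$, and at least $c\Lambda\log n$ if $d\ge5$. The union bound over the net therefore applies.

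Finally, $Lh_x=-k(x,\cdot)$ on $O_{2\delta}$, and
$$g^{-1}\operatorname{div}(g\nabla h_x)=Lh_x+\nabla\log(1+s)\cdot\nabla h_x.$$
Since $\nabla s=0$ on $\bar O$, we have $|\nabla s|\le C\delta$ on $O_{2\delta}$. Also $\sum_*|\nabla G_\rho(x,\cdot)|\le Cn$. So the extra term contributes at most $Cn\delta\kappa$ on $O_{2\delta}$. Outside $O_{2\delta}$, the derivatives of $h_x$ are bounded by $C_\delta$, and (A1) gives the last term in the statement. ∎

## A.3. Proof of Proposition 1

By (A1), it suffices to show that $K\le C_0r$ whp. Fix a small $\varepsilon$, and choose $\Lambda,\delta$ so that $C(\Lambda^{-1}+\delta)\le\varepsilon$ in Lemma 4. Consider the $O(\log n)$ values $\kappa=2^jC_0r\le\kappa_0$ with $j\ge1$.

Apply Lemma 3 on a $\sqrt\kappa$-net, and then Lemma 4. If $C_0$ is large enough, then whp the following hold for every such $\kappa\ge K$:

1. On each ball of radius $2C_1\rho$, the oscillation of $\Phi$ is at most $\varepsilon\kappa$.
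2. Outside $U$, $\Phi\le\varepsilon\kappa/(1+C_\delta)$.
3. On $\bar U$, $|P-Q-W|\le C\varepsilon\kappa$ and $|W|\le Cr$.

Bernstein's inequality also gives $n^{-1}\sum_jk(x,X'_j)\ge3/4$ on $\bar U$.

Suppose $\kappa/2<K\le\kappa$. By item 2, $\Phi$ attains its maximum in $U$. If $O$ is empty, this is already impossible. Otherwise, item 1 gives $P\ge\kappa/8$ at the maximizer.

On $U_0\cup\partial U$, items 1 and 2 give $P\le C\varepsilon\kappa$, because $\Phi$ vanishes at unmatched points. So $Q\le C\varepsilon\kappa+Cr$ there. The maximum principle extends this bound to all of $U$. By item 3,
$$\kappa/8\le C\varepsilon\kappa+Cr .$$
This is false for small $\varepsilon$ and large $C_0$. Since $K\le\kappa_0/2$ whp by Lemma 3, the proposition follows. ∎

## A.4. Proof of Proposition 2

From now on, fix $\kappa=C_0r$ and $\rho=\Lambda\sqrt\kappa$, with $\Lambda$ and $\delta$ to be chosen afresh. By Lemma 3, for fixed $\Lambda'$ and uniformly over $z$ in a compact subset of $\Omega\setminus\bar O$,
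$$E\Big[1\{K\le\kappa\}\sup_{B(z,\Lambda'\ell)}\Phi\Big]=o(r).\tag{A8}$$
With the count bound, this gives $\sum_*\Phi1_{\Omega\setminus U}=o_P(nr)$.

Fix a small $\varepsilon>0$. We take $\Lambda$ large and then $\delta\le\varepsilon$ small. Constants multiplying $\varepsilon$ below do not depend on these choices. By Lemma 4, whp on $\bar U$,
$$|P-Q-W|\le\varepsilon r,\qquad |Q|\le Cr,\qquad\text{and } |W|\le\varepsilon r\text{ if }d\ge5.\tag{A9}$$
The variance bounds in its proof also give $\sup_xE|W(x)|=o(r)$ for all $d\ge4$. We show that $Q/r$ is close to $V$, and then return to the estimator.

### A.4.1. Upper bound for $Q$

Call $z\in\ell\mathbb Z^d$ *bad* if both of the following hold:

- The cube $z+[0,\ell)^d$ contains an unmatched survivor.
- $Q(x)>\{\theta(z)+4\varepsilon\}r$ for some $x\in\bar U$ with $|x-z|\le2C_1\rho$.

We claim that
$$\#\{\text{bad sites}\}=o_P(\ell^{2-d}).\tag{A10}$$

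*The case $d=4$.* Here $n\kappa^2\ge c(\log n)^2$, so Lemma 3 applies at all sites simultaneously. Whp, $P\le\varepsilon r$ within $3C_1\rho$ of every unmatched survivor. For $|x-z|\le2C_1\rho$ we have $\int(h_x-h_z)^2\le C$. Bernstein's inequality then gives $|W(x)-W(z)|\le\varepsilon r$ for all such pairs, whp. By (A9), a bad site satisfies $W(z)<-\{\theta(z)+\varepsilon\}r$.

The unit sphere in $\mathbb R^4$ has area $2\pi^2$, and $\log(1/\rho)\sim(\log n)/4$. Therefore
$$\operatorname{Var}W(z)\sim\frac{\{2+s(z)\}f(z)}{n}\cdot\frac{2\pi^2\log(1/\rho)}{\{4\pi^2f(z)\}^2}\sim\Big\{1+\frac{s(z)}2\Big\}\theta(z)^2\,\frac{\log n}n .$$
Each summand of $W$ is $O\{1/(nr)\}$. For small $\delta$, Bernstein's inequality bounds the probability of the required deviation by $n^{-1/2-c}$. There are $O(\ell^{-4})$ sites, so (A10) follows.

*The case $d\ge5$.* Rescale at $(z,\ell)$. For $\eta$ the reciprocal of an integer, average both measures over the grid cubes of side $\eta$ in $[-1/\eta,1/\eta]^d$. Replace them by Lebesgue measure elsewhere. Let $I_\eta(z)$ be the sum of the two resulting entropies.

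For large $\Lambda$, there is an $\eta$ with the following property for all large $n$, and all $z$ in a fixed small neighbourhood of $\bar O$. Suppose that $K\le\kappa$, that the count bound holds, that the cube of $z$ contains an unmatched survivor, and that
$$I_\eta(z)\le c_d\{\theta(z)+\varepsilon\}^{d/2}.\tag{A11}$$
Then $P\le\{\theta(z)+2\varepsilon\}r$ within $2C_1\rho$ of $z$.

If not, take counterexamples with $\eta\to0$, $n\to\infty$ and $z\to z_*$. By compactness and lower semicontinuity of entropy, we obtain a price system on $\mathbb R^d$ whose entropy satisfies (A11) at $z_*$, and whose $\Phi$ has a zero. Its level is at most $\theta(z_*)+\varepsilon$ by (A5). The rescaled kernels $f(z)\ell^dk(x,z+\ell\,\cdot)$ are uniformly Lipschitz. A subsequence of them converges to a density of the kind in (A6). Then (A1) and (A6) give a contradiction for large $\Lambda$.

By (A9), a bad site must therefore violate (A11). The finitely many cube counts are independent Poisson variables, and $nf(z)\ell^d=f(z)\log n$. By Cramér's theorem, a violation has probability at most
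$$n^{-f(z)c_d\{\theta(z)+\varepsilon\}^{d/2}+o(1)+o_\delta(1)}.$$
The term $o_\delta(1)$ accounts for the factor $1+s(z)$ in the treated means, and tends to zero with $\delta$ for fixed $\eta$. Neither $P$ nor $\eta$ depends on $\delta$, and $fc_d\theta^{d/2}=2/d$. So the probability is at most $n^{-2/d-c}$ for small $\delta$, which proves (A10).

We now build a superharmonic barrier. Let $\tau$ solve $-L\tau=1$ in $U$ with zero boundary values. The boundaries $\partial O_\delta$ are uniformly smooth, so $\tau\le C\operatorname{dist}(\cdot,\partial U)$. For large $C'$, the function $\theta+C'\tau$ is superharmonic. Define
$$V_\delta=\min(\theta+C'\tau,\,V+C''\delta)\ \text{ on }O,\qquad V_\delta=\theta+C'\tau\ \text{ on }\bar U\setminus O.$$
For large $C''$, the first entry gives the minimum near $\partial O$. So $V_\delta\ge\theta$ is superharmonic in $U$, and $V_\delta\le V+C\varepsilon$ on $O$.

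Let $H_\partial$ be harmonic in $U$ with boundary values $P+|W|$. Then
$$Q\le r(V_\delta+5\varepsilon)+H_\partial+Cr\rho^{d-2}\sum_{z\text{ bad}}G(\cdot,z).$$
This holds on $\partial U$ by (A9), and on $U_0$ by the definition of a bad site and $|Q|\le Cr$. It holds elsewhere by the maximum principle.

The last term has integral $o_P(r)$ by (A10). The integral of $H_\partial$ equals the integral of $P+|W|$ against a deterministic finite measure on $\partial U$. It is $o_P(r)$ by (A8) and the bound on $E|W|$. Consequently,
$$\int_O(Q/r-V-C\varepsilon)_+\xrightarrow{P}0.\tag{A12}$$

### A.4.2. Lower bound for $Q$

Fix a compact subset of $O$. By (A7) and (A9), whp $Q$ is superharmonic near it and bounded by $Cr$. Testing (A7) against a cutoff shows that the subset contains at most $Cnr$ unmatched survivors. Caccioppoli's inequality bounds the $L^2$ norm of $\nabla Q$ on it by $Cr$.

We prove that for every nonnegative $\zeta\in C_c^\infty(O)$,
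$$\int\zeta Q\ge r\int\zeta(\theta-C\varepsilon)-o_P(r).\tag{A13}$$

*The case $d=4$.* Put $R=n^{-\varepsilon}$, $J=2(1-\varepsilon)^2$ and $a=\varepsilon(2-J)/2$. For $x\in\operatorname{supp}\zeta$, let
$$b_x(y)=\frac{4(1-\varepsilon)\theta(x)}{\sqrt n\,|y-x|^2}\,1\{C_1\rho\le|y-x|\le R\}.$$
Note that $\sup b_x=O(1/\log n)$. Let $\Pr_x$ be the Poisson law with untreated intensity $nf(1-b_x)$ and treated intensity $ng(1+b_x)$. Under $\Pr_x$, the variable $W(x)$ has variance $o(r^2)$ and mean
$$-2\int fb_xh_x=-\{(1-\varepsilon)(1-4\varepsilon)+o(1)\}\,\theta(x)\,r.\tag{A14}$$

Let $\mathcal L_x=d\Pr_x/d\Pr$, and let $\mathcal L_x^t$ be its factor coming from outside $B(x,t)$. Under $\Pr_x$, the process $\log\mathcal L_x^t$ has independent increments and total variance $O(\log n)$. For $0<t\le R$, its mean is
$$\{1+o(1)\}\,n\int_{|y-x|>t}fb_x^2\le J\log(1/t)+o(\log n).$$
By Kolmogorov's maximal inequality, the event
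$$\mathcal E_x=\{\mathcal L_x^t\le n^at^{-J}\text{ for all }0<t\le R\}$$
has $\Pr_x$-probability tending to one, uniformly in $x$.

Define the random measure $\nu(dx)=\mathcal L_x1_{\mathcal E_x}\,dx$ on $\operatorname{supp}\zeta$. The density of $E\nu$ tends uniformly to one. The densities of $\nu$ at $x$ and $x'$ are independent when $|x-x'|>2R$. Otherwise, put $t=|x-x'|/2$. The Poisson exponential formula gives
$$E(\mathcal L_x1_{\mathcal E_x}\mathcal L_{x'})\le n^at^{-J}\exp\Big(2n\int_{B(x,t)}fb_xb_{x'}\Big)\le Cn^at^{-J}.$$
The squared $\dot H^{-1}$ norm is the energy with kernel $\Gamma$. Hence
$$E\|\nu-E\nu\|_{\dot H^{-1}}^2\le Cn^a\int_0^{2R}t^{-J-2}\,t^3\,dt\le Cn^aR^{2-J}\to0 .$$
Since $\|\nabla(\zeta Q)\|_2\le Cr$ whp, we obtain
$$\int\zeta Q\,d\nu=\int\zeta Q\,dx+o_P(r),\qquad \int\zeta(\theta-C\varepsilon)\,d\nu=\int\zeta(\theta-C\varepsilon)\,dx+o_P(1).$$

By (A14) and Chebyshev's inequality, the expected $\nu$-measure of $\{x:W(x)>-(1-6\varepsilon)\theta(x)r\}$ tends to zero. Outside this set, $Q\ge-W-\varepsilon r\ge(\theta-C\varepsilon)r$, because $P\ge0$. On it, $Q\ge-Cr$. This proves (A13).

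*The case $d\ge5$.* Fix a closed ball $B\subset O$ and $0<p<\min_B\theta$. By the definition of $c_d$, there is a price system with $\Phi(0)=0$, level $p$, and entropy arbitrarily close to $c_dp^{d/2}$. Choose it, and $\beta'$ as in Lemma 2(c), so that for some $a>0$,
$$f\cdot\{\operatorname{Ent}(\alpha)+\operatorname{Ent}(\beta')\}\le2/d-3a\quad\text{on }B.$$

Rescale at $(z,\ell)$ for $z\in B$, and put $\lambda=f(z)\log n$. Call $z$ *marked* if every grid cube $E$ of side $\eta$ in $[-1/\eta,1/\eta]^d$ contains $\lfloor\lambda\alpha(E)\rfloor$ untreated and $\lfloor\lambda\beta'(E)\rfloor$ treated survivors. For fixed $\eta$ and large $n$, Stirling's formula and Jensen's inequality give
$$\Pr(z\text{ is marked})\ge n^{-2/d+2a}.$$

For small $\eta$ and large $n$, the following holds when $K\le\kappa$: a marked $z$ with no unmatched survivor within $\ell/\eta$ satisfies $P(z)\ge(p-\varepsilon)r$.

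If not, take counterexamples with $\eta\to0$, and with $n\to\infty$ fast enough that rounding is negligible. Apply compactness to $\Psi^-,\Phi^-$. The limit has measures $\alpha,\beta'$ and no unmatched mass. By Lemma 2(c), its level is at least $p$. This contradicts (A1) and (A6) for large $\Lambda$. The required $\Lambda$ does not depend on $B$ or $p$, because the limiting entropy is at most $2/(d\min f)$ and the limiting prices are at most $C_0$.

Consider the grid cubes of side $R=\ell\,n^{(2/d-a)/d}$ contained in $B$. Each contains at least $cn^{2/d-a}$ points whose marking events are independent. So whp every cube contains a marked point.

The cubes within $R\log n$ of an unmatched survivor have total volume at most
$$Cnr(R\log n)^d=n^{-a+o(1)}.$$
On each remaining cube, (A9) gives $Q\ge(p-3\varepsilon)r$ at the marked point. Moreover, $Q$ is harmonic within distance $(R\log n)/2$ of the cube. By the interior gradient estimate, its oscillation on the cube is $O(r/\log n)$. Thus $Q\ge(p-4\varepsilon)r$ on $B$, outside a set of volume $o_P(1)$. Covering $\operatorname{supp}\zeta$ by small balls proves (A13).

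In both cases, the functions $Q/r$ are whp bounded, and superharmonic on subsets exhausting $O$. Such sequences are relatively compact in $L^1(O)$. From any subsequence, extract a further one along which (A9) and (A13) hold eventually almost surely, for a countable dense family of $\zeta$. Every limit then has a superharmonic version that is at least $\theta-C\varepsilon$. By the definition of $V$, it is at least $V-C\varepsilon$. Hence
$$\int_O(V-C\varepsilon-Q/r)_+\xrightarrow{P}0.$$
Combining this with (A9), (A12) and $E\int_O|W|=o(r)$, we obtain
$$\int_O|P/r-V|\le C\varepsilon\quad\text{whp}.\tag{A15}$$

### A.4.3. From prices to the estimator

By the trapezoid rule and Proposition 1,
$$T=\frac12\sum_i\{\nabla\mu(X_i)+\nabla\mu(X'_{m(i)})\}\cdot D_i+O_P(nr^{3/2}).$$
Take a smooth $0\le\zeta_n\le1$ that vanishes near $\partial\Omega$, equals one at distance at least $\ell$ from $\partial\Omega$, and satisfies $|\nabla\zeta_n|\le C/\ell$.

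A boundary layer of width $C\ell$ contains $O_P(n\ell)$ survivors. By (A8) and the count bound, the sum of $\Phi$ over them is $o_P(n\ell r)$. By (A1) and the Cauchy–Schwarz inequality, the corresponding sum of $|D_i|$ is $o_P(n\ell^2)$. Replacing $\nabla\mu$ by $\omega=\zeta_n\nabla\mu$ therefore changes $T$ by $o_P(nr)$.

For this $\omega$, we have $H\le C\ell$ in Lemma 1, and may take $q=Cnr$. So $\mathcal R$ and $\mathcal R'$ are $o_P(nr)$. The boundary layer contributes $\ell^{-1}o_P(n\ell r)=o_P(nr)$ to the divergence terms. It follows that
$$\frac Tn=\frac1{2n}\Big\{\sum_iL\mu(X_i)\,v_i+\sum_j\frac{\operatorname{div}(g\nabla\mu)}{g}(X'_j)\,u_j\Big\}+o_P(r).$$

On $O$, both coefficients equal $L\mu$. Survivors outside $U$ contribute $o_P(r)$ by (A8). Those within $2\delta$ of $\partial O$ contribute at most $C\delta r$ whp. At the remaining points $y\in O$,
$$\int_OL\mu(x)f(x)k(x,y)\,dx\to L\mu(y)$$
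uniformly. This integral is bounded for all $y$, and vanishes for $y\notin U$. Therefore, whp,
$$\Big|\frac Tn-\int_OP\operatorname{div}(f\nabla\mu)\Big|\le C\varepsilon r .$$
Since $\varepsilon$ is arbitrary, (A15) gives $T/(nr)\to\int_OV\operatorname{div}(f\nabla\mu)$ in probability. If $O$ is empty, (A8) gives the limit zero directly. The reduction (A2) now yields (1). ∎
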